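# When Greedy Decisions Are Optimal: Hidden Convexity of the Foreground Intersection-over-Union

Claude

*Autonomous unpublished manuscript*

## Abstract

Turning per-pixel beliefs into the segmentation of highest mean intersection-over-union (IoU) means maximizing a sum of ratios. This objective is not concave, yet Nowozin (2014) found greedy search hard to beat and asked why. We show that for accurate and smooth beliefs the problem has a hidden convexity.

Suppose that the background is not scored and that thresholding the beliefs at $4/7$ gives every other class a believed IoU of at least $3/4$. Suppose also that the beliefs are the posteriors of log-concave classes with affine logits, such as Gaussians with a common covariance. Then the attainable per-class IoU targets form a convex set. Mean IoU and mean Dice each have exactly one stationary point, the global optimum. The number of classes, their frequencies and the feature dimension are arbitrary.

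The same holds for arbitrary logits with added Laplace noise of scale $4(1-\tau)^2$, provided the noisy beliefs have accuracy level $\tau\ge3/4$. The exponent 2 is optimal. When every class is scored, suboptimal stationary points can appear. For those that keep all classes accurate, we bound the loss from both sides in terms of the pixels that no class wants.

## 1. Introduction

A probabilistic segmentation model outputs a belief over the labels at each pixel. A benchmark asks for one label per pixel and reports the IoU averaged over classes. Bayesian decision theory connects the two: we should output the labeling with the highest expected score.

Nowozin [8] showed that for independent beliefs on many pixels, the expected IoU of a class is close to its expected intersection divided by its expected union. The decision problem then becomes a sum-of-ratios program, a family that is hard in general [11]. He compared a method based on parametric linear programming with the greedy single-pixel search of Tarlow and Adams [14]. Greedy search did at least as well on all three data sets. He suggested that the objective has few local optima and left the explanation open.

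We give conditions under which there is only one, however many classes there are. The objective is still not concave in the labeling. What is convex is the set of per-class IoU targets that can be met simultaneously.

The reason is a competition between two second-order effects. A class can profit from trading cheap pixels for valuable ones, but for accurate classes this profit is small. Moving a decision boundary has a cost, which is large unless many pixels are nearly tied. Log-concavity limits the mass of near ties by the mass of errors, in every dimension.

### 1.1. Prior Work

For a single ratio the optimal decision is a threshold rule [4, 5]. Dai and Li [3] derive exact ranking rules for one class under independent beliefs. Wang and Dai [15, 16] extend them to competing classes by resolving overlaps greedily, and note that this has no guarantee of global optimality.

Narasimhan et al. [7] give consistent multiclass algorithms for utilities that are concave in the confusion matrix or consist of one ratio. Mean IoU and mean Dice (macro-F1) are of neither type. For macro-averaged utilities in budgeted multilabel prediction, Schultheis et al. [12] show that an optimal classifier maximizes its own linearization. We prove the converse in our setting: under our assumptions, this first-order condition is sufficient.

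We use several ideas from other areas. Adding the first-order conditions of two equilibria to prove uniqueness goes back to Rosen [10]. Our bound on near ties is a margin condition in the sense of Mammen and Tsybakov [6]. Caplin and Nalebuff [2] applied Prékopa's theorem to equilibria of competing firms. The noise model follows the smoothed analysis of Spielman and Teng [13].

**Contributions.**

1. For accurate beliefs that are log-concave or noisy, with an unscored background, we prove convexity of the IoU region and uniqueness of the stationary decision (Theorem 4).
2. If the accuracy condition holds strictly, we show that greedy search on $n$ independently sampled pixels ends within $O(1/n)$ of the optimum (Theorem 11).
3. Under the same assumptions on the beliefs, we bound the loss of accurate stationary decisions for the objective of [8], which scores every class (Theorem 12).
4. We show that none of the three assumptions can simply be dropped (Proposition 13).

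## 2. Problem and Main Result

Let $(\mathcal V,\mu)$ be a finite measure space of pixels. It may be a finite data set or a population. Unless stated otherwise, integrals are with respect to $\mu$, and we ignore null sets. All constants in $O(\cdot)$ are absolute.

Each pixel has beliefs $p_0,\dots,p_K\ge0$ that sum to one. Label $0$ is the unscored background, and we allow $p_0\equiv0$. Sums over $k$ run over the scored classes $1,\dots,K$, which have masses $\gamma_k=\int p_k>0$.

A *decision* $\lambda=(\lambda_0,\dots,\lambda_K)$ assigns a probability vector to each pixel. Its expected intersection, expected union and believed IoU are

$$S_k=\int p_k\lambda_k,\qquad T_k=\gamma_k+\int(1-p_k)\lambda_k,\qquad J_k=\frac{S_k}{T_k}.$$

**Problem 1 (Optimal Decision).** Let $\Psi$ be a concave, continuously differentiable function on $[0,1]^K$ with positive partial derivatives. Find a decision that maximizes $\Psi(J_1,\dots,J_K)$.

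The mean $F=\frac1K\sum_kJ_k$ is the relaxed objective of [8], with an unscored label added. Mean Dice is also covered, because the Dice score $2J_k/(1+J_k)$ is concave in $J_k$. A maximizer exists by weak-* compactness of the set of decisions.

### 2.1. Stationary Decisions

Let $\lambda'$ be a second decision, with statistics $S'_k,T'_k,J'_k$. Then

$$(J'_k-J_k)\,T'_k=\int\big(p_k-J_k(1-p_k)\big)(\lambda'_k-\lambda_k),\tag{1}$$

since both sides equal $S'_k-J_kT'_k$.

For positive weights $w$, let $F_w=\sum_kw_kJ_k$. By (1), the gradient of $F_w$ at $\lambda$ consists of the *scores*

$$g_0=0,\qquad g_k=u_k\big(p_k-J_k(1-p_k)\big),\tag{2}$$

with $u_k=w_k/T_k$. A *best response* to these scores is a decision that uses only labels of maximal score. We call $\lambda$ *stationary* if it is a best response to its own scores. For a general $\Psi$ we use the weights $w=\nabla\Psi(J(\lambda))$.

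Every local maximum is stationary. Stationarity is the stopping condition of greedy search when single pixels have negligible mass.

### 2.2. Accurate and Smooth Beliefs

Fix $\tau\in[3/4,1)$ and write $\delta=1-\tau$.

**Definition 2 (Accurate Beliefs).** The *core* of class $k$ is $C_k=\{p_k>1/(1+\tau)\}$. The beliefs are *$\tau$-accurate* if, for every scored class $k$, the mask $C_k$ has believed IoU at least $\tau$.

Let $\mathrm{FN}_k=\int_{\mathcal V\setminus C_k}p_k$ and $\mathrm{FP}_k=\int_{C_k}(1-p_k)$. Accuracy is equivalent to

$$\mathrm{FN}_k+\tau\,\mathrm{FP}_k\le\delta\gamma_k.\tag{3}$$

In the next definition the model has finitely many classes. Those that are not scored, if any, are merged into label $0$.

**Definition 3 (Smooth Beliefs).** The beliefs are *log-concave* if $\mu$ has density $f=\sum_l f_l$ on $\mathbb R^d$ and $p_l=f_l/f$. Here $f_l=h\,e^{\ell_l}$, with one log-concave function $h$ and affine functions $\ell_l$.

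The beliefs are *$\sigma$-noisy* if $p_l\propto q_l\,e^{\sigma L_l}$, where $q$ are arbitrary beliefs and the $L_l$ are independent with density $\frac12e^{-|t|}$. In this case a pixel consists of an original pixel together with its noise vector.

Gaussian mixtures with a common covariance are log-concave in this sense, for all means and priors.

**Theorem 4 (Hidden Convexity).** *Let the beliefs be $\tau$-accurate. Suppose that either*

- *they are log-concave and $\tau=3/4$, or*
- *they are $\sigma$-noisy with $\sigma\ge4(1-\tau)^2$.*

*Then the following hold.*

1. *Problem 1 has exactly one stationary decision, and it is the global maximizer.*
2. *The region $\mathcal R=\{v\in\mathbb R^K: v\le J(\lambda)\text{ for some decision }\lambda\}$ is convex.*

## 3. Method

We first show that every stationary decision is accurate. We then show that accurate stationary decisions coincide if near ties are rare. Finally we verify that near ties are rare in both models.

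Call any family of scores of the form (2), with $u_k>0$ and $J_k\in[\tau,1]$, a *rule*. Every rule has two properties.

- **(R1)** If $g_k\ge0$ and $k\ge1$, then $1-p_k\le p_k/\tau$. In particular $p_k\ge3/7$.
- **(R2)** On $C_k$ we have $g_k>0$, and $g_l<0$ for every other scored class $l$.

For (R2), note that $p_k>1/2$ and $p_l<\tau/(1+\tau)$ on $C_k$. We also use that $1-p_k\ge\tau p_k$ outside $C_k$.

### 3.1. Stationary Decisions Are Accurate

For $0\le\epsilon<1$, call $\lambda$ *$\epsilon$-stationary* if every label it uses has score at least $(1-\epsilon)\max_{l\ge0}g_l$.

**Proposition 5.** *Suppose that every core has believed IoU at least $\tau'=\tau/(1-\epsilon)$. Then, for all positive weights, every $\epsilon$-stationary decision has $J_k\ge\tau$ for all $k$.*

*Proof.* Let $I=\{k:J_k<\tau\}$. Every label that is used has a nonnegative score.

Let $k\in I$. On $C_k$ we have $g_k>0$, so label $0$ is not used there. Scored classes outside $I$ have negative scores on $C_k$. Hence only labels in $I$ are used, and $\sum_{l\in I}g_l\lambda_l\ge(1-\epsilon)g_k$ on $C_k$.

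The cores are disjoint, so

$$(1-\epsilon)\sum_{k\in I}\int_{C_k}g_k\le\sum_{k\in I}\int g_k\lambda_k=\sum_{k\in I}u_kJ_k\gamma_k.$$

For $k\in I$ we also have

$$\int_{C_k}g_k\ge u_k\Big(\int_{C_k}p_k-\tau'\,\mathrm{FP}_k\Big)\ge u_k\tau'\gamma_k.$$

Together these give $\sum_{k\in I}u_k\gamma_k(\tau-J_k)\le0$. Thus $I$ is empty. ∎

### 3.2. Comparing Two Decisions

Where $p_k>0$, the *margin* of class $k$ under a rule is

$$m_k=\frac{g_k-\max_{l\ne k}g_l}{u_kp_k}.$$

The maximum includes $l=0$.

**Definition 6 (Thin Ties).** The beliefs have *thin ties with slack $\Delta\ge0$* if, for every rule, every scored class $k$ and every $s\ge0$,

$$\int_{\{0\le m_k\le s\}\setminus C_k}p_k\le\Big(\frac{2s}{7\delta}+\Delta\Big)\gamma_k.\tag{4}$$

For $\tau$-accurate beliefs the left side is at most $\mathrm{FN}_k\le\delta\gamma_k$. It therefore suffices to check (4) for $0<s\le\frac72\delta^2$, and all such $s$ are at most $7/32$.

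**Proposition 7.** *Let the beliefs be $\tau$-accurate and have thin ties with slack $\Delta$. Let $\lambda$ be a decision with all $J_k\ge\tau$, and let $\hat\lambda$ be a best response to its scores for positive weights $w$. Put*

$$\Gamma=\sum_k\int g_k(\hat\lambda_k-\lambda_k),\qquad\chi_k=\frac1{\gamma_k}\int|\hat\lambda_k-\lambda_k|.$$

*Then*

$$\max F_w-F_w(\lambda)\le\Gamma+O\Big(\frac1\delta\sum_kw_k(\chi_k+\Delta)^2\Big).\tag{5}$$

*If $\Delta=0$ and $\lambda$ is stationary, then $\lambda$ is the unique maximizer of $F_w$.*

*Proof.* Let $\lambda'$ be any maximizer, with scores $g'$. By Proposition 5, $g'$ is a rule, and so is $g$. Define

$$Q_k=(J'_k-J_k)\Big(\frac{T_k}{T'_k}-\frac{T'_k}{T_k}\Big).$$

Applying (1) in both directions gives

$$\int(g'_k-g_k)(\lambda'_k-\lambda_k)=w_kQ_k.\tag{6}$$

It also gives

$$\begin{aligned}F_w(\lambda')-F_w(\lambda)&=\sum_k\int g_k(\lambda'_k-\lambda_k)+\sum_kw_kQ_k\frac{T'_k}{T_k+T'_k}\\&\le\Gamma+\sum_kw_k(Q_k)_+.\end{aligned}\tag{7}$$

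When working with one class we drop its index and divide $\mu$ by $\gamma_k$. Then $T,T'\in[1,1/\tau]$. Let $\nu=\lambda'_k-\hat\lambda_k$, with positive and negative parts $\nu_\pm$, and set

$$z_\pm=\int p\,\nu_\pm,\qquad Z=\frac{z_+^2+z_-^2}{\max(T,T')},\qquad R=(\chi+\Delta)\big(\sqrt Z+\chi+\Delta\big).$$

By (R2), $\nu$ vanishes on the core. With (R1), this gives

$$\tau p\le1-p\le p/\tau\quad\text{wherever }\nu\ne0.\tag{8}$$

*Step 1: the gain from nonconcavity.* We claim that

$$Q_+\le\tfrac{49}{30}\,\delta Z+O(R).\tag{9}$$

If $Q>0$, then $J'-J$ and $T'-T$ have opposite signs. Consider first $J'>J$ and $T'<T$. Write

$$Q=\frac{T+T'}{T\,T'^2}\cdot(J'-J)T'\cdot(T-T').$$

The first factor is at most $(1+\tau)/(\tau T)$. Where $\nu<0$, the best response $\hat\lambda$ uses label $k$, so $p-J(1-p)\ge0$. Hence (1) and (8) give

$$(J'-J)T'\le(1-\tau^2)z_++\chi,\qquad T-T'\le z_-/\tau-\tau z_++\chi.$$

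It follows that

$$Q\le\frac{(1+\tau)^2}{\tau}\cdot\frac\delta T\cdot z_+\big(z_-/\tau-\tau z_+\big)+O(R).$$

Now $(1+\tau)^2/\tau\le\frac{49}{12}$, and

$$z_+(z_-/\tau-\tau z_+)\le z_+\big(\tfrac43z_--\tfrac34z_+\big)\le\tfrac25(z_+^2+z_-^2).$$

The last inequality holds because $(\frac43)^2<4\cdot\frac{23}{20}\cdot\frac25$. This proves (9) in the first case.

If $J'<J$ and $T'>T$, exchange primed with unprimed statistics and $z_+$ with $z_-$. The argument is the same, since $p-J'(1-p)\ge0$ where $\nu>0$.

*Step 2: the cost of moving boundaries.* Let

$$W=\sum_k\int(g'_k-g_k)(\lambda'_k-\hat\lambda_k).$$

At every pixel,

$$\sum_kg_k(\hat\lambda_k-\lambda'_k)\ge\sum_ku_kp_km_k\,(\hat\lambda_k-\lambda'_k)_+.$$

Indeed, if a scored label $k$ is the unique best one, then $\hat\lambda_k=1$, and every unit moved away from it loses at least $u_kp_km_k$. Otherwise the right side is zero and the left side is nonnegative. The same inequality holds for $g'$ with the two decisions exchanged.

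In normalized units, (4) yields

$$\int m\,p\,\nu_-\ge\int_0^\infty\Big(z_--\Delta-\frac{2s}{7\delta}\Big)_+ds=\tfrac74\delta\,(z_--\Delta)_+^2.$$

Likewise $\int m'p\,\nu_+\ge\frac74\delta(z_+-\Delta)_+^2$. The two integrals enter $W$ with factors $w_k/T$ and $w_k/T'$. Therefore

$$W\ge\sum_kw_k\big(\tfrac74\delta Z_k-O(R_k)\big).\tag{10}$$

*Step 3: comparison.* By (6),

$$W=\sum_kw_kQ_k+\sum_k\int(g'_k-g_k)(\lambda_k-\hat\lambda_k).$$

In normalized units, both $|T'-T|$ and $|J'-J|$ are at most

$$\int|\lambda'_k-\lambda_k|\le\tfrac73(z_++z_-)+\chi.$$

Also $|g'_k-g_k|\le w_k(|T'-T|+|J'-J|)$. So the $k$th term of the second sum is $O(w_kR_k)$.

Since $\frac74-\frac{49}{30}=\frac7{60}>0$, inequalities (9) and (10) now give

$$\delta\sum_kw_kZ_k=O\Big(\sum_kw_kR_k\Big).$$

For any $c\in(0,1)$ we have $R_k\le c\,\delta Z_k+2(\chi_k+\Delta)^2/(c\delta)$. Taking a small absolute $c$, we obtain

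$$\delta\sum_kw_kZ_k+\sum_kw_kR_k=O\Big(\frac1\delta\sum_kw_k(\chi_k+\Delta)^2\Big).$$

With (7) and (9), this proves (5).

If $\lambda$ is stationary and $\Delta=0$, take $\hat\lambda=\lambda$. Then every $Z_k$ is zero. Since $p\ge3/7$ wherever $\nu\ne0$, we get $\lambda'=\lambda$. ∎

### 3.3. Log-Concave Beliefs Have Thin Ties

In this subsection integrals are with respect to Lebesgue measure. We use Prékopa's theorem [9]: integrating a log-concave function over some of its variables leaves a log-concave function of the others.

**Lemma 8.** *Let $\phi$ be log-concave and integrable. Let $\xi$ be positive and log-convex on $\{\phi>0\}$, and put $H(v)=\int_{\{\xi\le v\}}\phi$. Let $0<a<b$ and suppose that $\int(a-\xi)_+\phi>0$. Then $H$ is positive and continuous at $a$. If $\kappa\ge0$ is defined by $H(b)=H(a)(b/a)^\kappa$, then*

$$\int(a-\xi)_+\,\phi\le\frac{aH(a)}{1+\kappa}.$$

*Proof.* The function $\phi(x)1_{\{\log\xi(x)\le t\}}$ is log-concave in $(x,t)$. Hence $\log H(e^t)$ is concave. By assumption it is finite on a neighborhood of $\log a$, so it is continuous there.

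Concavity gives $H(v)\le H(a)(v/a)^\kappa$ for $v\le a$. Integrate this bound and use $\int(a-\xi)_+\phi=\int_0^aH(v)\,dv$. ∎

**Proposition 9.** *For $\tau=3/4$, log-concave $\tau$-accurate beliefs have thin ties with slack zero.*

*Proof.* Fix a rule, a class $k$ and $0<s\le7/32$. We must bound the left side of (4) by $\frac87s\gamma_k$. We work on the convex set $\{h>0\}$. We may assume $f\ne f_k$, since otherwise every pixel is in $C_k$.

Put $c_l=u_lJ_l$ and $u_0=c_0=0$. For a rival $l\ne k$, let $r_l=f-f_k-f_l$. Then

$$f\,(g_k-g_l)=(u_k+c_l)f_k-(u_l+c_k)f_l-(c_k-c_l)r_l.\tag{11}$$

When $c_l\le c_k$, the coefficients

$$A_{kl}=\frac{u_l+c_k}{u_k+c_l},\qquad B_{kl}=\frac{c_k-c_l}{u_k+c_l}$$

satisfy $0<A_{kl}\le\frac76$ and $0\le B_{kl}\le1$. This follows from $u_l\le\frac43c_l$ and $u_k\ge c_k$. By (3), every scored class $j$ satisfies

$$\mathrm{FN}_j+\tfrac76\mathrm{FP}_j\le\tfrac7{18}\gamma_j.\tag{12}$$

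The region won by class $k$ need not be convex. We therefore split the pixels with $0\le m_k\le s$ according to a rival $l$ of highest score.

*Rivals with $c_l\le c_k$.* These include the background. Let

$$\xi_l=\frac{A_{kl}f_l+B_{kl}r_l}{f_k},\qquad\xi=\max_{l\ne k:\ c_l\le c_k}\xi_l.$$

Each $\xi_l$ is a sum of exponentials of affine functions, so $\xi$ is log-convex. By (11),

$$\frac{g_k-g_l}{u_kp_k}=\Big(1+\frac{c_l}{u_k}\Big)(1-\xi_l).$$

The pixels in question therefore satisfy $1-s\le\xi\le1$.

Apply Lemma 8 with $\phi=f_k$, $a=1-s$ and $b=1$. Since $\xi f_k\le\frac76(f-f_k)$, integrating over $C_k$ and using (12) gives

$$\int(a-\xi)_+f_k\ge\big(a-\tfrac7{18}\big)\gamma_k>0.$$

Also $H(a)=a^\kappa H(1)\le a^\kappa\gamma_k$. The lemma yields

$$\int_0^a(1-v^\kappa)\,dv=a-\frac{a^{1+\kappa}}{1+\kappa}\le\frac7{18}.$$

The left side increases in $a$ and in $\kappa$, and it exceeds $0.40$ at $a=\kappa=3/4$. As $a>3/4$, we conclude that $\kappa<3/4$. The $f_k$-mass of these pixels is thus at most

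$$H(1)-H(a)\le(1-a^{3/4})\gamma_k\le\tfrac34a^{-1/4}s\gamma_k\le0.81\,s\gamma_k.$$

*Rivals with $c_l>c_k$.* Here we use convexity from the rival's side, and charge the near ties to false negatives of class $k$. Write $A=A_{lk}$ and $B=B_{lk}$.

The sets $V_l=\{f_l>r_l\}$ are convex and pairwise disjoint, and $C_l\subseteq V_l$. On $V_l$ define

$$\phi=f_l-Br_l,\qquad\xi=Af_k/\phi,$$

and put $\phi=0$ elsewhere. The function $1-Br_l/f_l$ is positive and concave on $V_l$. Hence $\phi$ is log-concave and $\xi$ is log-convex. On $V_l$, equation (11) becomes

$$\frac{g_k-g_l}{u_kp_k}=\Big(1+\frac{c_l}{u_k}\Big)\Big(1-\frac1\xi\Big),\qquad\text{where }1+\frac{c_l}{u_k}\ge\frac74.$$

A pixel in question has $g_k\ge g_l\ge0$. By (R1) it has $p_k,p_l\ge3/7$, so it lies in $V_l$. It therefore satisfies $1\le\xi\le b$, where $b=(1-4s/7)^{-1}\le8/7$.

Apply Lemma 8 with $a=1$. Let $E_l=\int_{V_l\cap\{\xi\le1\}}f_k$. Integrating over $C_l$ and using (12) for the first inequality, we get

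$$\tfrac{11}{18}\gamma_l\le\int(1-\xi)_+\phi=H(1)-AE_l\le\frac{H(1)}{1+\kappa}.$$

Since $H(1)\le\gamma_l$, this gives $1+\kappa\le\frac{18}{11}$, and then $\kappa H(1)\le\frac{18}{11}AE_l$. In particular $\kappa\le1$, so $b^\kappa-1\le\kappa(b-1)$. The $f_k$-mass of the pixels with rival $l$ is at most

$$\frac bA\,H(1)(b^\kappa-1)\le\tfrac{18}{11}\,b(b-1)E_l\le1.24\,sE_l.$$

The sets defining the $E_l$ are disjoint. On them $g_l\ge g_k$, so they avoid $C_k$. Hence $\sum_lE_l\le\mathrm{FN}_k\le\gamma_k/4$.

The two cases add up to at most $(0.81+0.31)s\gamma_k<\frac87s\gamma_k$. ∎

### 3.4. Noisy Beliefs Have Thin Ties

**Proposition 10.** *If the beliefs are $\tau$-accurate and $\sigma$-noisy with $\sigma\ge4\delta^2$, then they have thin ties with slack zero.*

*Proof.* Fix a rule, a class $k$ and $0<s\le7/32$. Condition on the original pixel and on all noise variables except $L_k$. Pixels with $q_k\in\{0,1\}$ contribute nothing to (4).

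For the others, write $p_k=p(t)$, where $t=\log(p_k/(1-p_k))$. The conditional density $\psi$ of $t$ satisfies

$$\psi(t')\ge\psi(t)e^{-|t'-t|/\sigma}.$$

Identity (11) also holds with beliefs in place of densities. The ratios $p_l/(1-p_k)$ do not depend on $t$, so

$$m_k=\min_{l\ne k}\Big(1+\frac{c_l}{u_k}\Big)(1-b_le^{-t})$$

for constants $b_l$. Thus $0\le m_k\le s$ implies $1-s\le e^{-t}\max_lb_l\le1$. This confines $t$ to an interval of length at most $s/(1-s)$.

Let $E(t')$ equal $\tau(1-p(t'))$ in the core and $p(t')$ outside it. Suppose that $t$ is counted in (4), so that $\tau\le e^t\le1/\tau$. Then

- for $t'\le t$, we have $E(t')\ge p(t)e^{-|t'-t|}$;
- for $t'\ge t$, we have $E(t')\ge\tau(1-p(t'))\ge\tau^2p(t)e^{-|t'-t|}$.

Integrating gives

$$p(t)\psi(t)\le\frac{1+1/\sigma}{1+\tau^2}\int E(t')\psi(t')\,dt'.$$

After removing the conditioning, the integral becomes $\mathrm{FN}_k+\tau\,\mathrm{FP}_k\le\delta\gamma_k$. Since $(1+1/\sigma)\delta^2\le\frac5{16}$, the left side of (4) is at most

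$$\frac s{1-s}\cdot\frac{1+1/\sigma}{1+\tau^2}\,\delta\gamma_k\le\frac{32}{25}\cdot\frac{16}{25}\cdot\frac5{16}\cdot\frac{s\gamma_k}\delta<\frac{2s\gamma_k}{7\delta}.\qquad∎$$

### 3.5. Proof of Theorem 4

Let $\lambda$ be stationary for $\Psi$, and put $w=\nabla\Psi(J(\lambda))$. By Propositions 5, 7, 9 and 10, $\lambda$ is the unique maximizer of $F_w$. For any other decision $\lambda'$, concavity gives

$$\Psi(J')\le\Psi(J)+w\cdot(J'-J)<\Psi(J).$$

A maximizer exists and is stationary, so part 1 follows.

For part 2, let $v\notin\mathcal R$. By compactness there is $\theta>0$ with $\max_k(v_k-J_k)\ge\theta$ for every decision. Choose $N>K/\theta$, and let $\lambda$ maximize

$$\Psi(J)=-\sum_ke^{N(v_k-J_k)}.$$

As just shown, $\lambda$ also maximizes $F_w$ for the weights $w_k=e^{N(v_k-J_k(\lambda))}$. Since $te^{Nt}\ge-1/N$ for all real $t$,

$$w\cdot v-\max F_w=\sum_kw_k\big(v_k-J_k(\lambda)\big)\ge\theta-K/N>0.$$

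So a half-space contains $\mathcal R$ and excludes $v$. Hence $\mathcal R$ is an intersection of half-spaces. ∎

## 4. Consequences and Counterexamples

In this section the objective is the mean $F$, so $w_k=1/K$.

### 4.1. Greedy Search on Finite Data

**Theorem 11.** *Let $\mu$ be a probability measure satisfying the assumptions of Theorem 4. Suppose that every core has believed IoU at least $\tau+\eta$, where $\eta>0$. Let $\pi=\min_k\gamma_k$ and $\beta\in(0,1)$. Draw $n$ pixels independently, and put*

$$\alpha^2=\frac{K^2\log(2K)+\log(1/\beta)}n.$$

*There is an absolute $c>0$ such that, if $\alpha\le c\eta\pi$, the following holds with probability at least $1-\beta$. Every labeling of the sample that cannot be improved by changing one pixel is within $O(\alpha^2/(\delta^3\pi^4))$ of the maximum of $F$ on the sample.*

*Proof.* Give each sampled pixel mass $1/n$. The sets in (4), also when intersected with $\{p_k>v\}$, are defined by fixed Boolean combinations of $O(K)$ affine inequalities in the belief vector. Their VC dimension is $O(K^2\log(2K))$.

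We use the uniform deviation bound $O(\sqrt{(D+\log(1/\beta))/n})$ for classes of VC dimension $D$ [1], and integrate over $v$. With probability at least $1-\beta$, all integrals in (3) and (4) are then within $O(\alpha)$ of their population values. For small $c$, the sample has class masses at least $\pi/2$, core IoUs at least $\tau+\eta/2$, and thin ties with slack $\Delta=O(\alpha/\pi)$.

By (1), changing one pixel from $k$ to $l$ changes $F$ by

$$\frac1n\left(\frac{g_lT_l}{T_l+(1-p_l)/n}-\frac{g_kT_k}{T_k-(1-p_k)/n}\right),$$

where a term for label $0$ is omitted. So a labeling with no improving change is $\epsilon$-stationary for $\epsilon=4/(n\pi)$. Proposition 5 gives $J_k\ge\tau$ for all $k$. Moreover,

$$\Gamma\le\frac\epsilon{1-\epsilon}\sum_k\int g_k\lambda_k\le2\epsilon.$$

Choose a best response that keeps each label of maximal score. If it moves a pixel to label $l$, then the old label $k$ satisfies $g_l>g_k\ge(1-\epsilon)g_l>0$. Such a pixel lies outside $C_l$ and has $0\le m_l\le\epsilon$ and $p_l\ge3/7$.

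By (4), the moved pixels have total mass $O(\epsilon/\delta+\Delta)$. Hence $\chi_k+\Delta=O(\alpha/(\delta\pi^2))$, and (5) completes the proof. ∎

The bound holds for every initialization and every order of updates. Its rate $1/n$ matches that of the statistical approximation in [8].

### 4.2. Scoring Every Class

The relaxed objective of [8] is the case $p_0\equiv0$ with label $0$ forbidden. Call this the *fully scored problem*, and let $F^*$ be its optimum. A decision is stationary for it if it uses only labels that maximize $g_k$ over $k\ge1$.

A pixel is *unwanted* if $g_k<0$ for all $k\ge1$. All beliefs of an unwanted pixel are below $1/2$.

**Theorem 12.** *Consider the fully scored problem for beliefs that satisfy the assumptions of Theorem 4.*

1. *If every pixel has some belief of at least $1/2$, there is exactly one stationary decision, and it is optimal.*
2. *Let $\lambda$ be stationary with all $J_k\ge\tau$, and let $D$ be its set of unwanted pixels. Put $\Gamma=\int_D|\max_{k\ge1}g_k|$ and $\chi_k=\int_D\lambda_k/\gamma_k$. Then*
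$$\Gamma-\frac1K\le F^*-F(\lambda)\le\Gamma+O\Big(\frac1{\delta K}\sum_k\chi_k^2\Big).$$
3. *Let $K\ge2$, and treat class $1$ as unscored during the search. The unique stationary decision of the resulting problem has $F\ge F^*-(1-J_1)/K$.*

*Proof.* In part 1 no pixel is ever unwanted. A stationary decision therefore remains stationary when label $0$ is allowed, and Theorem 4 applies.

For part 2, let $\hat\lambda$ be $\lambda$ with $D$ relabeled to $0$. This is a best response, so the upper bound follows from (5). Removing $D$ only shrinks the unions, so (1) gives $F(\hat\lambda)\ge F(\lambda)+\Gamma$. Now give $D$ to class $1$. The result is feasible and loses at most $1/K$.

In part 3, Theorem 4 shows that the decision maximizes $\sum_{k\ge2}J_k$. No decision has $J_1>1$. ∎

Part 1 covers, for example, accurate noisy beliefs in which each pixel hesitates between at most two labels.

### 4.3. The Assumptions Are Needed

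**Proposition 13.**

1. *(Smoothness.) There is $c>0$ with the following property. For every sufficiently small $\delta$ and every $0\le\sigma\le c\delta^2$, there are $(1-\delta)$-accurate $\sigma$-noisy beliefs with $K=2$ for which $F$ has a local maximum that is not global.*
2. *(Accuracy.) There is a Gaussian mixture with common covariance and $K=2$ for which $F$ has a suboptimal stationary decision.*
3. *(Background.) For arbitrarily large $K$ there are $3/4$-accurate Gaussian mixtures with common covariance for which the maximum-posterior decision is stationary in the fully scored problem, but is worse than $F^*$ by a positive constant independent of $K$.*

*Proof.* *Part 1.* Let $\varepsilon$ be small and $r=1-5\varepsilon$. The two classes share a region of mass $2\varepsilon$ with $p_1=p_2=1/2$. Each class $k$ also has three regions in which its only rival is the background:

- certain pixels, with $p_k=1$, of mass $r-\frac52\varepsilon^2$;
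- marginal pixels, with $p_k/(1-p_k)=r$, on which $\int(1-p_k)=(k+1)\varepsilon$;
- pixels with $p_k=1/4$, whose mass is chosen so that $\gamma_k=1$.

Let $2v$ be the fraction of the shared region given to class 1 minus the fraction given to class 2. For fixed $v$, it is optimal to assign the whole shared region and all certain pixels, and to give class $k$ nothing else except a fraction $t_k$ of its marginal pixels. Then $S_1-rT_1=5\varepsilon^2v$ and $S_2-rT_2=-5\varepsilon^2v$, so

$$J_1+J_2=2r+5\varepsilon^3\,v\,(3t_2-2t_1-2v)+O(\varepsilon^4).$$

Here $|v|\le1/2$. The maximum of $v(3t_2-2t_1-2v)$ is $1$ on $\{v\ge0\}$, is $1/2$ on $\{v\le0\}$, and is $0$ on $\{v=0\}$.

The uncertain pixels have mass $O(\varepsilon)$. Noise therefore changes the value of every decision by $O(\sigma\varepsilon)$. For the same reason, the noisy beliefs are $(1-\delta)$-accurate when $\delta$ is a suitable constant multiple of $\varepsilon$.

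If $\sigma\le c\delta^2$ with $c$ small, the three maxima keep their strict order. A maximizer over $\{v\le0\}$ then has $v<0$. It is a local maximum and is not global.

*Part 2.* Let $f_1=f_2$, and let the background have a different mean. The best decision with $\lambda_1=\lambda_2$ is stationary by symmetry. Now divide its foreground between the two classes at a level of $p_1$, chosen so that $S_1=S_2$. The intersections and the sum $T_1+T_2$ are unchanged, but $T_1\ne T_2$. Strict convexity of $1/T$ shows that $F$ increases.

*Part 3.* Place three equally likely unit Gaussians at the corners of an equilateral triangle. Make it large enough that both the cores and the maximum-posterior masks have IoU above $3/4$. Pixels near the center have beliefs near $1/3$, so they are unwanted. Thus the maximum-posterior decision has $\Gamma=\Gamma_0>0$.

Take $K/3$ copies, shifted by the same large distance along new orthogonal directions. By symmetry all classes have the same $J_k$ and $T_k$, so the maximum-posterior decision is stationary. As the distance grows, the per-class quantities tend to those of one triangle, and $\Gamma$ tends to $\Gamma_0$. For large distance and large $K$, Theorem 12 gives a gap of at least $\Gamma_0/2$. ∎

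## 5. Discussions

**The accuracy threshold.** The constant $3/4$ comes from our estimates, and we do not claim that it is sharp. It is required of every scored class and can be checked from the beliefs alone. The random forests of [8] reached mean IoU between about $0.1$ and $0.5$, so those particular experiments lie outside our theorems. Proposition 13 shows that some condition on accuracy or separation is necessary even for Gaussian classes. The best threshold remains open.

**Unwanted pixels.** If every class is scored, some class must accept each unwanted pixel. With many classes it can pay to sacrifice one class and give it all such pixels. First-order search can miss this move. Under the assumptions of Theorem 12, it accounts for the whole loss up to $1/K$ and a quadratic remainder. For the mixtures in part 3 of Proposition 13, a search that ignores one class therefore does better on the full benchmark than the stationary maximum-posterior decision.

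**Believed and actual scores.** Our guarantees concern the believed IoU. It equals the pooled IoU of the population when the beliefs are the true conditional probabilities. For a misspecified model the two differ, and better optimization does not remove that difference.

## 6. Conclusion

For accurate beliefs that are log-concave or sufficiently noisy, and with an unscored background, the attainable IoU targets form a convex set. Mean IoU and mean Dice then have no spurious stationary points, whatever the number and frequencies of the classes. In this regime, on large samples, any search that reaches a single-pixel local optimum is essentially globally optimal.
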